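# Phase Diagrams of Minimax Regret for Monotone Links with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average fixed design minimax regret with logarithmic loss for experts $p(\langle w,x\rangle)$ with $\|w\|\le R$. The $T$ features are uniform in the unit ball of fixed dimension $d\ge3$. For logistic-like and probit links, the regret is known to be $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$ for $R$ up to nearly $T$. We determine how far this law extends among nondecreasing links that satisfy a doubling condition, which holds whenever $p'(0)>0$. For $1\le R\le T$ the law is always a lower bound, and it is exact up to $O(1)$ if and only if two information integrals of the link are finite.

Assuming only that the first integral is finite, we find all possible phase diagrams, that is, all limits $\beta(\alpha)$ of the regret divided by $\log T$ when $R=T^\alpha$. They are described by explicit monotonicity conditions, and we construct a smooth link for each. Links with bounded derivatives of all orders attain every slope between $\frac{d-2}2$ and $\frac d2$. They can reach $d\log T$ at any prescribed $\alpha\ge1$, or keep growing for all $\alpha$. A diagram must be flat beyond $\alpha=1$ if $\beta(1)\le d-\frac12$, and this threshold is sharp.

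## 1 Introduction

For a smooth parametric class with bounded parameters, the minimax regret under logarithmic loss is $\frac d2\log T+O(1)$, and the particular model affects only the constant (Rissanen, 1996). Szpankowski (2026) found a similar universality for large weights: logistic-like links and the probit link have different tails but the same second-order term. In this paper we locate the boundary of that universality and describe what lies beyond it.

In the fixed design game the learner knows $x^T=(x_1,\dots,x_T)$ and assigns probabilities to the labels $y_t\in\{-1,1\}$ one at a time. The expert $w\in\mathbb R^d$ gives the label $1$ probability $p(\langle w,x_t\rangle)$, where $p:\mathbb R\to[0,1]$ is the link. Let $P_w(y^T\mid x^T)$ be the resulting product law. The minimax regret against a set $W$ of experts is the logarithm of the Shtarkov sum (Shtarkov, 1987)

$$S(W\mid x^T)=\sum_{y^T}\sup_{w\in W}P_w(y^T\mid x^T).\tag{1}$$

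We take $X_1,\dots,X_T$ independent and uniform in the unit ball, and put $\bar r_T^R=\mathbb E\log S(\{\|w\|\le R\}\mid X^T)$. Szpankowski (2026) obtains

$$\bar r_T^R=\frac d2\log T+\frac{d-2}2\log R+O(\log\log T),\qquad 1\le R=O(T/\log^{4.5}T),\tag{2}$$

for the probit link and for a family of log-concave links specified by a hypothesis (H).

We say that $p$ has **phase diagram** $\beta$ if

$$\lim_{T\to\infty}\frac{\bar r_T^{T^\alpha}}{\log T}=\beta(\alpha)\qquad\text{for every }\alpha>0.$$

Thus (2) gives a line of slope $\frac{d-2}2$ for $\alpha<1$. We ask which other curves a monotone link can produce.

**Summary of contributions.** We assume $d\ge3$ and that $p$ is nondecreasing and satisfies the doubling condition (M) of Section 2.

1. We characterize the phase diagrams of links with finite information, condition (F), and realize each by a smooth link (Theorem 1). Neither the slope in (2) nor saturation at $R=T$ is universal, even among links with all derivatives bounded.
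2. We prove that the leading terms of (2) bound the regret of every such link from below for $1\le R\le T$, without assuming (F). We also give a necessary and sufficient condition for equality up to $O(1)$ (Theorem 2).
3. Both results rest on a formula that needs no continuity, symmetry or log-concavity of the link. Up to an additive constant, the regret is a Hellinger metric entropy at scale $T^{-1/2}$ (Proposition 3).

**Related work.** The closest work is Szpankowski (2026), which extends the logistic analysis of Drmota et al. (2025) by Fourier methods. Drmota et al. (2026) treat $R\ge T$ and bound the regret of general monotone classes by $2d\log T$. For logistic regression with arbitrary designs, Qian et al. (2024) prove an $O(d\log T)$ bound, and Chardon et al. (2026) bound (1) by $\sum_{j\le d}\binom Tj$. To our knowledge, the possible dependence on $R$ across links has not been characterized before.

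Several of our tools are classical. The arcsine coordinate is used for logistic models by Dowty (2014). Our entropy lower bound follows Haussler and Opper (1997). Covering a class and chaining within each cell goes back to Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001). Jia et al. (2025) use square-root entropy to obtain bounds that are tight up to logarithmic factors for a range of nonparametric classes. Lemma 7 is a bound on Alexander's capacity function (see Giné and Koltchinskii, 2006), and it is what gives additive precision here. The effect of singularities on parametric rates is studied by Ibragimov and Has'minskii (1981).

## 2 Main results

Put

$$\phi(u)=\arcsin(2p(u)-1),\qquad m(r)=\phi(r)-\phi(-r),$$

and define the information integrals

$$I_k=\int_{\mathbb R}u^k\phi'(u)^2\,du,\qquad k=0,2.\tag{3}$$

We set $I_k=\infty$ if $\phi$ is not locally absolutely continuous. Since $\phi'^2=p'^2/(p(1-p))$, for symmetric links $I_0$ and $I_2$ are twice the Mellin values $q^*(1)$ and $q^*(3)$ of Szpankowski (2026). We use two hypotheses.

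**(M)** The link $p$ is nondecreasing, and there is $K$ such that $0<m(2r)\le Km(r)$ for all $r>0$.

**(F)** $I_0<\infty$.

A nondecreasing link satisfies (M) if $p'(0)>0$ or if it jumps at $0$. It satisfies (F) if $p''$ is bounded, because then $p'^2\le C\min(p,1-p)$ and $\phi'$ is bounded.

Write $\bar\alpha=\min(\alpha,1)$ and $R_T=\min(R,T)$. We call $n:(0,\infty)\to\mathbb R$ **admissible** if the following hold.

- **(A1)** $\frac{1-\bar\alpha}2\le n(\alpha)\le\frac{1+\bar\alpha}2$.
- **(A2)** On $(0,1]$, the functions $\frac{n(\alpha)-1/2}{\alpha}$ and $\frac{1-n(\alpha)}{\alpha}$ are nonincreasing. On $(0,1)$, the function $\frac{n(\alpha)}{1-\alpha}$ is nondecreasing.
- **(A3)** On $[1,\infty)$, $n$ is nondecreasing. If $n(1)\le\frac12$, it is constant there. If $n(1)>\frac12$, then $\frac{n(\alpha)-1/2}{\alpha}$ is nonincreasing there.

These conditions imply that $n$ is continuous.

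**Theorem 1.** *Let $d\ge3$. A function $\beta$ is the phase diagram of a link satisfying (M) and (F) if and only if*

$$\beta(\alpha)=\frac{d-1}2(1+\bar\alpha)+n(\alpha)\tag{4}$$

*with $n$ admissible. The link can be chosen to be a symmetric $C^\infty$ distribution function with $p'>0$. If $n$ is affine on $(0,1]$, it can also be chosen with every derivative bounded.*

The following functions are admissible. The first three are affine on $(0,1]$.

| $n(\alpha)$ | Phase diagram |
|---|---|
| $\frac12+(\nu-\frac12)\bar\alpha$, with $0\le\nu\le1$ | $\beta=\frac d2+(\frac{d-2}2+\nu)\bar\alpha$; the law (2) is the case $\nu=0$ |
| $\min\{1,\frac12+\frac{\alpha}{2\alpha_0}\}$, with $\alpha_0\ge1$ | $\beta$ first reaches $d$ at $\alpha_0$ |
| the first row for $\alpha\le1$, then $1-(1-\nu)\alpha^{1/2-\nu}$, with $\frac12<\nu<1$ | $\beta(1)=d-1+\nu$, and $\beta$ increases strictly for all $\alpha$ |
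| $\min\{\frac{1+\bar\alpha}2,1-\bar\alpha\}$ | for $d=3$, $\beta$ saturates already at $\alpha=\frac13$ |

By (A3), a diagram with $\beta(1)\le d-\frac12$ is constant on $[1,\infty)$. The third row shows that $d-\frac12$ cannot be increased.

The next theorem does not assume that a phase diagram exists. Put

$$\Delta_T^R=\bar r_T^R-\frac d2\log T-\frac{d-2}2\log R_T.$$

**Theorem 2.** *Let $d\ge3$ and assume (M). There is $C=C(d,p)$ such that the following hold.*

1. *$\Delta_T^R\ge-C$ for all $T\ge1$ and $1\le R\le\infty$.*
2. *Under (F), $\Delta_T^R\le\log R_T+C$ in the same range.*
3. *$\Delta_T^R$ is bounded over $1\le R\le T$ if and only if $I_0+I_2<\infty$. In that case it is bounded over all $T\ge1$ and $1\le R\le\infty$.*

The condition in part 3 holds for the probit link. It also holds under (H), which gives exponential tails and $\phi'^2\le Cp'$. For these links and uniform features, the plateau at $R\ge T$ is therefore $(d-1)\log T+O(1)$, rather than the level $d\log T$ drawn in Szpankowski (2026). This agrees with the count of separable labelings in Cover (1965). The condition fails for the Cauchy link; see Appendix B.

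We derive both theorems from two propositions. Let $X$ be uniform in the unit ball and define

$$D(w,w')^2=\mathbb E\big[\phi(\langle w,X\rangle)-\phi(\langle w',X\rangle)\big]^2.$$

Let $N_T(W)$ be the largest size of a subset of $W$ whose points are pairwise at $D$-distance at least $T^{-1/2}$.

**Proposition 3.** *Let $d\ge2$ and assume (M). There is $C=C(d,K)$ such that, for every $T\ge1$ and every nonempty Borel set $W\subset\mathbb R^d$,*

$$\log N_T(W)-C\le\mathbb E\log S(W\mid X^T)\le\log\mathbb E\,S(W\mid X^T)\le\log N_T(W)+C.\tag{5}$$

Appendix B shows that (5) can fail if the doubling condition is dropped.

For a unit vector $\theta$, put $M_T(r,s)=N_T(\{t\theta:r\le t\le s\})$. This does not depend on $\theta$.

**Proposition 4.** *Let $d\ge3$ and assume (M) and (F). Uniformly for $1\le R\le\infty$,*

$$\bar r_T^R=\frac{d-1}2\log(TR_T)+\log M_T(R_T/2,R)+O(\log\log T).\tag{6}$$

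*For $d\ge4$ the error is $O(1)$.*

Thus the link acts only through the number of distinguishable weights on one ray, and $n$ in (4) is the exponent of that number.

## 3 Analysis and preliminary results

The constants $c,C>0$ may change from line to line. In Lemmas 5–7 and Proposition 3 they depend only on $d$ and $K$. Elsewhere they may also depend on $p$. Lemmas 5–10 are proved in Appendix A. Suprema over Borel sets of weights are universally measurable, so all expectations are defined.

### 3.1 Local Shtarkov sums

We use the identity and the inequality

$$\sqrt{p(u)p(v)}+\sqrt{(1-p(u))(1-p(v))}=\cos\frac{\phi(u)-\phi(v)}2\le1-\frac{(\phi(u)-\phi(v))^2}{\pi^2}.\tag{7}$$

For $A\subset\mathbb R^d$, let

$$\operatorname{osc}_A(x)=\sup_{w\in A}\phi(\langle w,x\rangle)-\inf_{w\in A}\phi(\langle w,x\rangle).$$

**Lemma 5.** *Consider measurable functions $g_w(z)=\psi_z(\langle w,x_z\rangle)$, $w\in A$, where each $\psi_z$ is monotone and $|g_w|\le G$. For any probability measure $Q$ and $0<\epsilon<1$, they can be covered by $C\epsilon^{-2d}$ balls of $L^2(Q)$-radius $\epsilon\|G\|_{L^2(Q)}$.*

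**Lemma 6.** *If $p$ is nondecreasing, then for every design and every nonempty $A$,*

$$\log S(A\mid x^T)\le C+7\sum_{t=1}^T\operatorname{osc}_A(x_t)^2.$$

### 3.2 Proof of Proposition 3

Let $\theta,\theta'$ be unit vectors at angle $\delta$. Define the radial and angular distances

$$D_1(r,s)=D(r\theta,s\theta),\qquad D_2(r,\delta)=D(r\theta,r\theta').$$

The variables $\langle\theta,X\rangle$ and $\langle\theta',X\rangle$ have the same law, and $\phi$ is nondecreasing. The rearrangement inequality therefore gives $D_1(r,s)\le D(r\theta,s\theta')$. With the triangle inequality, this yields

$$\max\{D_1(r,s),\tfrac12D_2(r,\delta)\}\le D(r\theta,s\theta')\le D_1(r,s)+D_2(r,\delta).\tag{8}$$

For each $x$, the function $r\mapsto\phi(r\langle\theta,x\rangle)$ is monotone. Hence

$$D_1(r,t)^2\ge D_1(r,s)^2+D_1(s,t)^2\qquad(r\le s\le t).\tag{9}$$

Also, $D$ is continuous away from the origin. This follows by dominated convergence, since $\langle w,X\rangle$ has a density for $w\ne0$.

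**Lemma 7.** *Assume (M). Let $A$ be bounded, bounded away from the origin, and of $D$-diameter at most $\sigma$. Then there is a Borel function $G$ with $\operatorname{osc}_A\le G\le\pi$ on the unit ball and $\mathbb E\,G(X)^2\le C\sigma^2$.*

Take a finite set not containing the origin, fix a point $w_0$ in it, and apply Lemmas 5 and 7 to the functions $\phi(\langle w,\cdot\rangle)-\phi(\langle w_0,\cdot\rangle)$. The origin adds at most one point, so:

$$\text{an $\epsilon$-separated set of diameter at most $\sigma$ has at most }C(1+\sigma/\epsilon)^{2d}\text{ points.}\tag{10}$$

In particular, covering and packing numbers at any scales comparable to $T^{-1/2}$ agree up to constant factors. We use this repeatedly.

*Upper bound.* A maximal packing splits $W$ into $N=N_T(W)$ Borel sets of diameter at most $2T^{-1/2}$. Let $A$ be one of them, intersected with $\{1/j\le\|w\|\le j\}$. Lemmas 6 and 7 give

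$$\mathbb E\,S(A\mid X^T)\le e^C\big(\mathbb Ee^{7G^2}\big)^T\le e^C(1+C\,\mathbb EG^2)^T\le C'.$$

Let $j\to\infty$ by monotone convergence. The Shtarkov sum is subadditive in $W$, and the origin contributes at most $1$. Thus $\mathbb E\,S(W\mid X^T)\le CN$. The middle inequality in (5) is Jensen's.

*Lower bound.* Let $P_1,\dots,P_N$ be the laws at the points $w_1,\dots,w_N$ of the packing, and let $\bar P$ be their average. For each design, Jensen's inequality gives

$$\log S\ge\mathbb E_{\bar P}\log\frac{\max_iP_i}{\bar P}\ge\frac1N\sum_i\mathbb E_{P_i}\log\frac{P_i}{\bar P}.$$

Moreover $\bar P/P_i\le N^{-1}\big(\sum_j\sqrt{P_j/P_i}\big)^2$. Average over the design, apply Jensen's inequality again, and use (7):

$$\mathbb E\log S\ge\log N-2\max_i\log\sum_je^{-TD(w_i,w_j)^2/\pi^2}.$$

By (10), the last sum is at most $C\sum_{k\ge0}(k+1)^{2d}e^{-k^2/\pi^2}<\infty$. $\square$

### 3.3 Angular and radial estimates

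Let $\mu$ be the Stieltjes measure of $\phi$, and put

$$\omega_L(\eta)=\int_{-L}^L[\phi(v+\eta)-\phi(v-\eta)]^2dv,\qquad\Omega_L(\rho)=\int_{-L}^L[\phi(e^\rho v)-\phi(v)]^2dv.$$

Both functions are nondecreasing in $L$ and in their argument.

**Lemma 8.** *Assume (M) and let $0<\delta\le\pi/2$. We have $\omega_{1/8}(\eta)\ge c\eta^2$ for $\eta\le\frac1{16}$. For $r\ge\frac12$,*

$$D_2(r,\delta)^2\ge\frac cr\,\omega_{r/4}(r\delta/16)\ge c'\min(r\delta^2,\delta).$$

*If $\phi$ jumps at $0$, the right side can be replaced by $c'\delta$. Under (F), $D_2(r,\delta)^2\le C\min(r\delta^2,\delta)$ for all $r>0$.*

Let $U$ be the first coordinate of $X$. Its density $f$ is even, bounded, nonincreasing on $[0,1]$, and bounded below on $[-\frac12,\frac12]$. A change of variables gives

$$D_1(s,se^\rho)^2=\frac1s\int[\phi(e^\rho v)-\phi(v)]^2f(v/s)\,dv\ge\frac cs\,\Omega_{s/2}(\rho).\tag{11}$$

Under (F), put $V(t)=\int_{-t}^tv^2\phi'(v)^2dv\le\min(I_2,t^2I_0)$. Minkowski's inequality gives

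$$D_1(r,s)\le C\int_r^s\sqrt{V(t)/t^3}\,dt,\qquad M_T(r,s)\le1+C\sqrt T\int_r^s\sqrt{V(t)/t^3}\,dt.\tag{12}$$

For any nondecreasing link, (9) gives $M_T(r,s)\le1+\pi^2T$.

We abbreviate $M_T(r)=M_T(r/2,r)$ and allow real $T>0$ in this notation. The next lemma is the source of (A2) and (A3).

**Lemma 9.** *Let $0<r\le r'$ and $z=\dfrac{T'/r'}{T/r}$. Then*

$$M_{T'}(r')\ge\begin{cases}\frac12z\,M_T(r),&z\le1,\\[2pt]\frac12\sqrt z\,(M_T(r)-1),&z\ge1.\end{cases}$$

A single step of the link, of height $h$ and width $\ell$ at position $u$, has the same scaling. Define

$$\Gamma(T,r)=\min\Big\{\frac{Th^2u}{r},\ hu\sqrt{\frac T{r\ell}}\Big\}.$$

**Lemma 10.** *Let $0<\ell\le u$ and $0<\rho\le1$.*

1. *If $\mu$ gives mass at least $h$ to $[u,u+\ell]$ or to its mirror image, then $\Omega_{2u}(\rho)\ge\frac18h^2\min(u\rho,u^2\rho^2/\ell)$. Moreover, $M_T(r)\ge c\,\Gamma(T,r)$ for $r\ge8u$.*
2. *If $\psi$ is $C^1$, $0\le\psi'\le Ch/\ell$, and $\psi'(v)=0$ unless $u\le|v|\le u+\ell$, then*

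$$\int[\psi(e^\rho v)-\psi(v)]^2dv\le C'h^2\min(u\rho,u^2\rho^2/\ell).$$

Suppose that (M) holds and $\phi$ is continuous at $0$. Then one of the intervals $\pm[u,2u]$ with $u\le\frac18$ has positive mass. Lemma 10 and the trivial bound $M_T\ge1$ give

$$\Omega_{1/4}(\rho)\ge c\rho^2\quad(\rho\le1),\qquad M_T(r)\ge c\sqrt{T/r}\quad(r\ge1).\tag{13}$$

### 3.4 Proof of Proposition 4

Write $N_T^R=N_T(\{\|w\|\le R\})$ and $\delta=(TR_T)^{-1/2}$. In a cap of angular radius $\pi/4$, choose at least $c\delta^{-(d-1)}$ directions that are $\delta$-separated. Combine them with a maximal radial packing of $[R_T/2,R]$. By (8) and Lemma 8, the resulting weights are $cT^{-1/2}$-separated. Thus, under (M) alone,

$$N_T^R\ge c(TR_T)^{(d-1)/2}M_T(R_T/2,R).\tag{14}$$

For the upper bound, put $r_j=2^{-j}R_T$, and let $J$ be the last index with $r_J\ge1$. Split the ball into the region $R_T/2\le\|w\|\le R$, the shells $r_j/2\le\|w\|\le r_j$ for $1\le j\le J$, and a core inside the unit ball.

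On these pieces use angular nets of mesh $(Tr_0)^{-1/2}$, $(Tr_j)^{-1/2}$ and $T^{-1/2}$, respectively, together with maximal radial packings. By (8) and Lemma 8, these form covers of radius $CT^{-1/2}$. By (12), the core needs at most $C\sqrt T$ radii. Therefore

$$N_T^R\le CT^{d/2}+C(TR_T)^{(d-1)/2}M_T(R_T/2,R)+C\sum_{j=1}^J(Tr_j)^{(d-1)/2}M_T(r_j).\tag{15}$$

By (13), the second term absorbs the first. Lemma 9 with $T'=T$ gives $M_T(r_j)\le2^{j+1}M_T(R_T)$. Hence the sum is at most a constant times the second term times $\sum_{j\le J}2^{-j(d-3)/2}$. This last sum is bounded for $d\ge4$ and is $O(\log T)$ for $d=3$. Proposition 3 completes the proof. $\square$

### 3.5 Proof of Theorem 2

*Part 1.* If $\phi$ is continuous at $0$, combine (5), (13) and (14). If $\phi$ jumps at $0$, Lemma 8 at radius $1$ gives

$$N_T^R\ge cT^{d-1}\ge cT^{d/2}R_T^{(d-2)/2}.$$

*Part 2.* By (12) and the bound $M_T\le1+\pi^2T$, we have $M_T(r_j)\le C\sqrt{Tr_j}$ and $M_T(R_T/2,R)\le C\sqrt{TR_T}$. Then (15) gives $N_T^R\le C(TR_T)^{d/2}$.

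*Part 3.* If $I_0+I_2<\infty$, then (12) gives $M_T(r/2,\infty)\le C\sqrt{T/r}$ for $1\le r\le T$. The sum in (15) is geometric, so $N_T^R\le CT^{d/2}R_T^{(d-2)/2}$.

Conversely, suppose that $\Delta_T^R$ is bounded over $1\le R\le T$. There is no jump at $0$, since otherwise $N_T^1\ge cT^{d-1}$. Fix $R\ge1$ and put

$$J_0=\liminf_{\eta\downarrow0}\eta^{-2}\omega_{R/8}(\eta),\qquad J_2=\liminf_{\rho\downarrow0}\rho^{-2}\Omega_{R/4}(\rho).$$

By Lemma 8 and (13), both are at least a constant $c>0$ independent of $R$.

Take $0<a_0<J_0$ and $0<a_2<J_2$. In the shell $R/2\le\|w\|\le R$, choose directions in a cap with spacing $(a_0RT)^{-1/2}$, and radii with logarithmic spacing $(R/(a_2T))^{1/2}$. For large $T$, Lemma 8, (8) and (11) show that these weights are $cT^{-1/2}$-separated. Hence

$$N_T^R\ge c\,a_0^{(d-1)/2}a_2^{1/2}\,T^{d/2}R^{(d-2)/2},$$

with $c$ independent of $R$, $a_0$ and $a_2$. It follows that $J_0$ and $J_2$ are bounded uniformly in $R$.

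The symmetric difference quotients of $\phi$ therefore have a sequence bounded in $L^2(-R/8,R/8)$. Its weak limit points equal the distributional derivative of $\phi$. So $\phi$ is absolutely continuous on this interval, with $\int_{-R/8}^{R/8}\phi'^2\le J_0$. Fatou's lemma gives $\int_{-R/4}^{R/4}v^2\phi'^2\le J_2$. Let $R\to\infty$. $\square$

### 3.6 Proof of Theorem 1: necessity

Suppose that $p$ has phase diagram $\beta$, and define $n$ by (4). By Proposition 4,

$$n(\alpha)=\lim_{T\to\infty}\frac{\log M_T(T^{\bar\alpha}/2,T^\alpha)}{\log T}.\tag{16}$$

Parts 1 and 2 of Theorem 2 give (A1).

*Condition (A2).* Let $\alpha,\alpha'\in(0,1]$ and $s\ge\alpha/\alpha'$. Apply Lemma 9 with $T'=\lceil T^s\rceil$, $r=T^\alpha$ and $r'=(T')^{\alpha'}$. If $n(\alpha)>0$, we obtain

$$s\,n(\alpha')\ge n(\alpha)+\min(\zeta,\zeta/2),\qquad\zeta=s(1-\alpha')-(1-\alpha).\tag{17}$$

If $n(\alpha)=0$, then $\alpha=1$ by (A1), and (17) is just the lower bound in (A1) at $\alpha'$.

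Take $s=\alpha/\alpha'$, so that $\zeta=s-1$. For $\alpha'<\alpha$, (17) says that $(n-\frac12)/\alpha$ is nonincreasing. For $\alpha'>\alpha$, it says that $(1-n)/\alpha$ is nonincreasing. Finally, for $\alpha<\alpha'<1$, take $s=(1-\alpha)/(1-\alpha')$. Then $\zeta=0$, and (17) says that $n/(1-\alpha)$ is nondecreasing.

*Condition (A3).* By (16), $n$ is nondecreasing on $[1,\infty)$. Suppose that $1\le\alpha'<\alpha$ and $n(\alpha')<n(\alpha)$. Cover $[T^{\alpha'},T^\alpha]$ by $O(\log T)$ intervals $[r/2,r]$ with $r\in[T^{\alpha'},T^\alpha]$. One of them satisfies $M_T(r)\ge T^{n(\alpha)-o(1)}$. Along a subsequence, $\log r/\log T\to s\alpha'$ for some $s\in[1,\alpha/\alpha']$.

Apply Lemma 9 with $T'=\lceil r^{1/\alpha'}\rceil$ and $r'=(T')^{\alpha'}$. Here $z=T^{s-1+o(1)}$, and $M_{T'}(r')\le M_{T'}(T'/2,r')$. By (16),

$$n(\alpha)-\tfrac12\le s\,\big(n(\alpha')-\tfrac12\big).$$

Since $s\ge1$ and $n(\alpha)>n(\alpha')$, this forces $n(\alpha')>\frac12$. Since $s\le\alpha/\alpha'$, it then gives

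$$\frac{n(\alpha)-1/2}{\alpha}\le\frac{n(\alpha')-1/2}{\alpha'}.$$

The first conclusion, with $\alpha'=1$, settles the case $n(1)\le\frac12$. The second settles the case $n(1)>\frac12$, where pairs with $n(\alpha)=n(\alpha')$ are immediate. $\square$

### 3.7 Proof of Theorem 1: construction

Let $n$ be admissible. We place one step in each dyadic interval. Each step is tuned to produce the required radial count at one horizon, and admissibility ensures that it never produces too much at another.

Let $\mathcal B$ be the set of positive rationals, restricted to $(0,1]$ if $n(1)\le\frac12$. Choose $b_1,b_2,\ldots\in\mathcal B$ so that each element occurs along an infinite arithmetic progression. For example, enumerate $\mathcal B$ and select $b_k$ by the largest power of $2$ dividing $k$. Put

$$u_k=2^k,\quad\tau_k=u_k^{1/b_k},\quad\nu_k=n(b_k),\quad\ell_k=u_k\tau_k^{-\nu_k},\quad h_k=k^{-2}\tau_k^{(\nu_k-1)/2}.$$

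By (A1),

$$\ell_k\le u_k,\qquad h_k\le k^{-2},\qquad h_k^2/\ell_k=k^{-4}\tau_k^{2\nu_k-1-b_k}\le k^{-4}.$$

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\phi(v)=c_0\Big[\arctan v+\operatorname{sgn}(v)\sum_{k\ge1}h_k\,\chi\Big(\frac{|v|-u_k}{\ell_k}\Big)\Big],\qquad p=\frac{1+\sin\phi}2,\tag{18}$$

where $c_0$ is chosen so that $\phi(\infty)=\pi/2$. The sum is locally finite, and the steps occupy intervals with disjoint interiors. Thus $p$ is a symmetric $C^\infty$ distribution function with $p'>0$, and it satisfies (M) and (F).

Let $\Gamma_k$ be the function $\Gamma$ for step $k$, and put $z_k=Tu_k/(r\tau_k)$. Substitution gives

$$\Gamma_k(T,r)=\tau_k^{\nu_k}\min\{k^{-4}z_k,\ k^{-2}\sqrt{z_k}\}.\tag{19}$$

*Lower bound.* Fix $b\in\mathcal B$ and put $r=T^b$. For large $T$, there is $k$ with $b_k=b$ and $c_br\le u_k\le r/8$. Then $\tau_k\asymp T$ and $z_k\asymp1$. Lemma 10 gives $M_T(r)\ge T^{n(b)-o(1)}$. By Proposition 4,

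$$\liminf_{T\to\infty}\bar r_T^{T^\alpha}/\log T\ge\beta(\alpha)$$

for $\alpha\in\mathcal B$. This extends to all $\alpha>0$: the regret is nondecreasing in $R$, $\beta$ is continuous, and $\beta$ is constant on $[1,\infty)$ when $n(1)\le\frac12$.

*Upper bound.* Let $r\ge1$ and $r/2\le t<te^\rho\le r$. Only steps with $u_k\le r$ affect $D_1(t,te^\rho)$. Apply the triangle inequality to (18). Bound the arctangent term by (12), and each step by the equality in (11) and Lemma 10. This gives

$$D_1(t,te^\rho)\le\frac C{\sqrt r}\Big[\rho+\sum_{k:\,u_k\le r}h_k\min(u_k\rho,u_k^2\rho^2/\ell_k)^{1/2}\Big].$$

There are $O(\log(2r))$ terms. If the left side is at least $T^{-1/2}$, one term accounts for a fraction $c/\log(2r)$ of it. Solving for $1/\rho$, we obtain

$$M_T(r)\le1+C\log^2(2r)\max\Big\{\sqrt{T/r},\ \max_{k:\,u_k\le r}\Gamma_k(T,r)\Big\}.\tag{20}$$

Write $r=T^a$ with $a>0$. We claim that the maximum in (20) is at most $T^{n(a)}$. For $\sqrt{T/r}$ this follows from (A1).

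Fix a step with $u_k\le r$, and write $b=b_k$, $\nu=n(b)$ and $\tau_k=T^s$. Then $0\le s\le a/b$. By (19), $\Gamma_k\le T^{E(s)}$, where

$$E(s)=s\nu+\min(\zeta,\zeta/2),\qquad\zeta=1-a-s(1-b).$$

The function $E$ is piecewise affine, with a possible break at $\zeta=0$. It suffices to check the two endpoints and the break.

- At $s=0$, we have $E\le(1-a)/2\le n(a)$.
- At $s=a/b$ with $a\le b$, we have $E=\frac12+\frac ab(\nu-\frac12)$. This is at most $n(a)$, because $(n-\frac12)/\alpha$ is nonincreasing on $(0,b]$ for every $b\in\mathcal B$.
- At $s=a/b$ with $a\ge b$, we have $E=1-\frac ab(1-\nu)$. This is at most $n(a)$, because (A1)–(A3) make $(1-n)/\alpha$ nonincreasing on $(0,\infty)$.
- If $b\ge1$, then $E$ is nondecreasing, so the break does not matter. If $b<1$, the break is interior only when $b<a<1$. There $E=\nu(1-a)/(1-b)\le n(a)$, by (A2).

This proves the claim. The interval $[T^{\bar\alpha}/2,T^\alpha]$ is covered by $O(\log T)$ intervals $[T^a/2,T^a]$ with $\bar\alpha\le a\le\alpha$. For each of these, $n(a)\le n(\alpha)$. Therefore

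$$M_T(T^{\bar\alpha}/2,T^\alpha)\le T^{n(\alpha)+o(1)},$$

and Proposition 4 shows that $p$ has phase diagram (4).

*Bounded derivatives.* Suppose that $n$ is affine on $(0,1]$. By (A1), $n(\alpha)=\frac12+\alpha(n(1)-\frac12)$ there. Repeat the construction with $\mathcal B\cap[1,\infty)$ in place of $\mathcal B$. Now $\ell_k=u_k^{1-\nu_k/b_k}\ge1$, so every derivative of $\phi$, and hence of $p$, is bounded.

The upper bound is unchanged, as is the lower bound for $\alpha\ge1$. For $\alpha<1$, put $r=T^\alpha$ and choose $k$ with $b_k=1$ and $cr\le u_k\le r/8$. Then $\tau_k\asymp T^\alpha$ and $z_k\asymp T^{1-\alpha}$. Lemma 10 and (19) give

$$M_T(r)\ge T^{\alpha n(1)+(1-\alpha)/2-o(1)}=T^{n(\alpha)-o(1)}.\qquad\square$$

## A Proofs of Lemmas 5–10

We use three standard results.

- **VC covering bound** (van der Vaart and Wellner, 1996, Theorem 2.6.7). Suppose the subgraphs of a class with envelope $G$ shatter no $d+1$ points. Then, for $0<\epsilon<1$, its $L^2(Q)$ covering number at radius $\epsilon\|G\|_{L^2(Q)}$ is at most $C_d\epsilon^{-2d}$.
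- **Dudley's bound** (ibid., Corollary 2.2.8). For bounded $F\subset\mathbb R^T$ and independent uniform signs $\varepsilon_t$, we have $\mathbb E\sup_{v\in F}\sum_t\varepsilon_tv_t\le C\int_0^\infty\sqrt{\log\mathcal N(F,\epsilon)}\,d\epsilon$, where $\mathcal N$ is the Euclidean covering number.
- **Bounded differences** (McDiarmid, 1989). If a function $Z$ of independent variables changes by at most $c_t$ when the $t$-th variable changes, then $\mathbb Ee^{Z-\mathbb EZ}\le\exp(\sum_tc_t^2/8)$.

**Proof of Lemma 5.** Suppose that $d+1$ points $(z_i,v_i)$ are shattered. Choose $c_i$, not all zero, with $\sum_ic_ix_{z_i}=0$. Whether $v_i<\psi_{z_i}(\langle w,x_{z_i}\rangle)$ is decided by a threshold on $\langle w,x_{z_i}\rangle$. Two suitable complementary patterns therefore give $w,w'$ with $c_i\langle w-w',x_{z_i}\rangle>0$ whenever $c_i\ne0$. Summing over $i$ gives a contradiction. Now apply the VC covering bound. $\square$

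**Proof of Lemma 6.** Let $a_t$ and $b_t$ be the infimum and supremum of $p(\langle w,x_t\rangle)$ over $A$. Let $Q$ be the product law with $Q(y_t=1)=(a_t+b_t)/2$. Write

$$p(\langle w,x_t\rangle)=\frac{a_t+b_t}2+s_t(w)\frac{b_t-a_t}2,\qquad\xi_t(1)=\frac{b_t-a_t}{a_t+b_t},\qquad\xi_t(-1)=-\frac{b_t-a_t}{2-a_t-b_t},$$

with $s_t=\xi_t=0$ if $a_t=b_t$. Each $s_t(w)$ lies in $[-1,1]$ and is a monotone function of $\langle w,x_t\rangle$. Also $P_w=Q\prod_t(1+s_t(w)\xi_t)$.

Under $Q$, the $\xi_t$ are independent, centered and bounded by $1$ in absolute value. Using $(b-a)^2/(a+b)\le2(\sqrt b-\sqrt a)^2$ and the identity in (7), we get

$$\mathbb E\xi_t^2\le(\sqrt{b_t}-\sqrt{a_t})^2+(\sqrt{1-b_t}-\sqrt{1-a_t})^2\le\tfrac14\operatorname{osc}_A(x_t)^2.$$

Let $\eta=\xi-\xi'$, where $\xi'$ is an independent copy. By $1+v\le e^v$, Jensen's inequality and the symmetry of each $\eta_t$,

$$S(A\mid x^T)\le\mathbb E\exp\sup_w\sum_ts_t(w)\xi_t\le\mathbb E\exp\sup_w\sum_t\varepsilon_ts_t(w)\eta_t.$$

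Condition on $\eta$, and call the last supremum $Z$. Lemma 5, with envelope $|\eta_t|$, and Dudley's bound give $\mathbb E_\varepsilon Z\le C\|\eta\|$. Bounded differences gives

$$\mathbb E_\varepsilon e^Z\le e^{C\|\eta\|+\|\eta\|^2/2}\le e^{C'+\|\eta\|^2}.$$

Finally, $\eta_t^2\le4$ and $e^v\le1+14v$ on $[0,4]$. Hence $\mathbb Ee^{\eta_t^2}\le\exp(7\operatorname{osc}_A(x_t)^2)$. Multiply over $t$. $\square$

**Proof of Lemma 7.** We first show that

$$D_2(r,\delta)\ge c\,m(r/2)\,\delta,\qquad D_1(r,s)^2\le C\,m(s)^2(s/r-1)\quad(0<r\le s).\tag{21}$$

By rotation invariance, $\mathbb E[X\phi(r\langle\theta,X\rangle)]=\kappa(r)\theta$, where

$$\kappa(r)=\tfrac12\mathbb E[|U|\,m(r|U|)]\ge c\,m(r/2).$$

Since $\|X\|\le1$, we get $\kappa(r)\|\theta-\theta'\|\le D_2(r,\delta)$. This is the first bound.

For the second, a point $v$ lies between $rU$ and $sU$ with probability at most $\|f\|_\infty(s/r-1)$, and with probability zero if $|v|\ge s$. Integrating against $\mu$ gives $\mathbb E|\phi(sU)-\phi(rU)|\le Cm(s)(s/r-1)$. The difference itself is at most $m(s)$, and (21) follows.

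Now fix $w_0=r_0\theta_0\in A$. Let $r_-$ and $r_+$ be the infimum and supremum of the norms in $A$. Let $\delta$ be the supremum of the angles between $\theta_0$ and points of $A$. By (8), continuity and the triangle inequality,

$$D_1(r_0,r_\pm)\le\sigma,\qquad D_2(r_0,\delta)\le2\sigma,\qquad D_2(r_+,\delta)\le4\sigma.$$

Hence (21) and (M) give $m(2r_+)\delta\le C\sigma$. If $\delta>1/d$, take $G=m(r_+)$.

Otherwise put $\gamma=d\delta\le1$. Consider the $2d-2$ directions $\theta_j=\cos\gamma\,\theta_0\pm\sin\gamma\,e_i$, where the $e_i$ form an orthonormal basis of $\theta_0^\perp$. We have $\tan\gamma\ge\sqrt{d-1}\tan\delta$. So every unit vector within angle $\delta$ of $\theta_0$ is a point of $\operatorname{conv}\{\theta_j\}$ multiplied by a factor in $[1,1/\cos\gamma]$. Consequently $A$ lies in the convex hull of

$$F=\{r_-\theta_j\}_j\cup\{(r_+/\cos\gamma)\,\theta_j\}_j.$$

The triangle inequality along a great circle gives $D_2(r_0,\gamma)\le2d\sigma$. Since $1/\cos\gamma\le1+\gamma^2\le2$, (21) gives

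$$D_1(r_+,r_+/\cos\gamma)\le Cm(2r_+)\gamma\le C\sigma.$$

Thus every point of $F$ is within $D$-distance $C\sigma$ of $w_0$. By monotonicity of $\phi$, we have $\operatorname{osc}_A\le\operatorname{osc}_F$. Take $G=\operatorname{osc}_F$. Then $\mathbb EG^2\le4\sum_{v\in F}D(v,w_0)^2\le C\sigma^2$. $\square$

**Proof of Lemma 8.** Let $U,U'$ be the first two coordinates of $X$. Put $r'=r\cos(\delta/2)$ and $\epsilon=r\sin(\delta/2)$. Then

$$D_2(r,\delta)^2=\mathbb E[\phi(r'U+\epsilon U')-\phi(r'U-\epsilon U')]^2.$$

The joint density of $(U,U')$ is bounded below on $[-\frac12,\frac12]\times[\frac14,\frac12]$. Also $r'\ge r/2$ and $\epsilon/4\ge r\delta/16$. Monotonicity of $\phi$ now gives

$$\frac cr\,\omega_{r/4}(r\delta/16)\le D_2(r,\delta)^2\le\frac Cr\,\omega_\infty(r\delta).$$

We have $\omega_\infty(\eta)\le\min(4I_0\eta^2,2\pi^2\eta)$, which proves the upper bound.

For $\eta\le\frac1{16}$,

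$$\int_{-1/8}^{1/8}[\phi(v+\eta)-\phi(v-\eta)]\,dv\ge2\eta\,m(1/16),$$

so Cauchy–Schwarz gives $\omega_{1/8}(\eta)\ge c\eta^2$. For any $\eta\le r/8$, integrating over $|v|\le\eta/2$ gives $\omega_{r/4}(\eta)\ge\eta\,m(\eta/2)^2$. This is at least $c\eta$ if $\eta\ge\frac1{16}$, and for all $\eta$ if $\phi$ jumps at $0$. Take $\eta=r\delta/16$. $\square$

**Proof of Lemma 9.** Put $k=r'/r\ge1$. Since $f(v/k)\ge f(v)$, the equality in (11) gives $D_1(ks,ks')^2\ge D_1(s,s')^2/k$. Hence $[r'/2,r']$ contains $M_T(r)$ points that are $\epsilon$-separated, where $\epsilon=(kT)^{-1/2}$. Note that $T'=zkT$.

If $z\le1$, keep every $\lceil1/z\rceil$-th point. By (9), the retained points are $(T')^{-1/2}$-separated, and there are at least $zM_T(r)/2$ of them.

If $z\ge1$, put $l=\lfloor\sqrt z\rfloor$. Between consecutive points $s<s'$, use continuity to insert points $t_i$ with $D_1(s,t_i)=i\epsilon/l$ for $1\le i<l$. By the triangle inequality and (9), the enlarged set is $\epsilon/l$-separated, and $\epsilon/l\ge(T')^{-1/2}$. It has $l(M_T(r)-1)+1$ points. $\square$

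**Proof of Lemma 10.** For part 1, consider the interval $[u,u+\ell]$; the mirror case is the same. For $v>0$ put

$$g(v)=\mu\big([u,u+\ell]\cap(v,e^\rho v)\big)\le\phi(e^\rho v)-\phi(v).$$

The function $g$ is supported in a subinterval of $[0,2u]$ of length at most $\ell+u\rho$. By Fubini's theorem, $\int g\ge hu(1-e^{-\rho})\ge hu\rho/2$. Cauchy–Schwarz gives

$$\Omega_{2u}(\rho)\ge\frac{h^2u^2\rho^2}{4(\ell+u\rho)},$$

which implies the first assertion.

The second assertion is trivial if $\Gamma\le2$. Otherwise take radii in $[r/2,r]$ with logarithmic spacing $\rho=1/\Gamma$. By (11) they are $cT^{-1/2}$-separated, and (10) finishes the proof.

For part 2, the function $g(v)=|\psi(e^\rho v)-\psi(v)|$ vanishes for $|v|>2u$. It satisfies $\int g\le Chu\rho$ and $\sup g\le Ch\min(1,u\rho/\ell)$. Multiply these two bounds. $\square$

## B Two examples

**Student and Cauchy links.** Let $d\ge3$, and let $p$ be the Student distribution function with $\kappa>0$ degrees of freedom. Then $\phi'(v)^2\asymp(1+|v|)^{-2-\kappa}$. For $r\ge1$, $V(r)$ is of order $1$, $\log(er)$ or $r^{1-\kappa}$, according as $\kappa>1$, $\kappa=1$ or $\kappa<1$.

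For $\rho\le1$ we have $|\phi(e^\rho v)-\phi(v)|\ge c\rho|v|\phi'(v)$, so $\Omega_{r/4}(\rho)\ge c\rho^2V(r)$. By (11) and (12), for $1\le r\le T$,

$$M_T(r)\asymp M_T(r/2,\infty)\asymp\sqrt{TV(r)/r}.$$

Inserting this in (14) and (15) gives, uniformly for $1\le R\le\infty$,

$$\Delta_T^R=O(1)+\begin{cases}0,&\kappa>1,\\[2pt]\frac12\log\log(eR_T),&\kappa=1,\\[2pt]\frac{1-\kappa}2\log R_T,&\kappa<1.\end{cases}$$

Thus the Cauchy link marks the boundary of the law (2) within this family.

**The doubling condition in Proposition 3.** Let $p(u)=\mathbf 1\{u>1\}$ and $R=1+\eta$, where $\eta=cT^{-2/(d+1)}$ and $c$ is small. The squared $D$-diameter of the ball is at most $C\eta^{(d+1)/2}<1/T$, so $N_T^R=1$.

Here $S$ counts the distinct labelings. If $\|x_t\|>1/R$, the weight $Rx_t/\|x_t\|$ labels $x_t$ positively. It labels negatively every feature at angle greater than $C\sqrt\eta$ from $x_t$. Since $T\eta\to\infty$ for $d\ge2$, each fixed cap of directions contains such a feature with probability tending to one. Taking arbitrarily many separated caps shows that $S\to\infty$ in probability. As $S\ge1$, we get $\bar r_T^R\to\infty$, so (5) fails for this link.
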